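\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bA}{\overline{A}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Cost of Encoding Priorities in Averaging Weights\\ for Multi-Objective Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents can steer distributed gradient descent toward different Pareto optimal solutions by changing its averaging weights. The algorithm of Blondin and Hale does so by using the agents' priorities as the weights. We determine how many iterations this approach needs to reach a worst-case Pareto point to accuracy $\eps$. We assume convex objectives with bounded gradients, a common starting point, and a bounded, nonincreasing step size shared by all agents. For a fixed graph of diameter $D$ and a fixed priority-consensus gain, the optimally tuned algorithm needs $O(\eps^{-2})$ iterations if $D=1$, $\Theta(\eps^{-3})$ if $D=2$, and $\Theta(\eps^{-4})$ if $D\geq3$. The last lower bound holds for every weight rule that is Lipschitz in the priorities and has them as a stationary distribution. With arbitrary time-varying row-stochastic weights, the optimal number is $\Theta(D\eps^{-3})$ on every connected graph that is not complete. The lower bounds come from a two-dimensional instance and hold even if the tuning is chosen with full knowledge of the objectives. We also show that the algorithm's limiting error is at most quadratic in the inverse of the smallest priority, and that this order is attained whenever $D\geq 3$.
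\end{abstract}

\section{INTRODUCTION}

Networks of agents often have to settle on one decision while each agent is responsible for a different cost. A standard tool is distributed gradient descent \cite{NO}, in which every agent averages the iterates of its neighbors and takes a step along its own gradient. Doubly stochastic weights lead to the plain sum of the costs. Row-stochastic weights lead to a weighted sum, whose coefficients form the stationary distribution of the weight matrix \cite{CS13}\cite{CS15}. Blondin and Hale \cite{BH20}\cite{BH21} built a method for exploring the Pareto front on this fact. Their agents average their priority vectors, and each agent uses its current priority for a neighbor's objective as the weight on that neighbor's iterate.

This design, however, gives one number two roles. An agent with a low priority is barely listened to, yet it may lie on the only route between agents with high priorities. For $n$ agents with smallest initial priority $\eta$, the error bound of \cite[Theorem 4]{BH20} grows at least like $\eta^{-(2n-1)}$, and the constants in \cite{BH21} are also exponential in $n$. These are upper bounds. They leave open how much of the loss is real, whether tuning can avoid it, and whether other weights would do better.

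This paper answers the three questions for convex objectives with bounded gradients and a common, bounded, nonincreasing step size. We count the iterations needed to reach accuracy $\eps$ for the worst target priority vector. On a fixed graph of diameter $D$, with a fixed priority-consensus gain, the orders as $\eps\to0$ are as follows.
\begin{center}\small
\begin{tabular}{lccc}
\hline
Weights & $D=1$ & $D=2$ & $D\geq3$\\ \hline
Rule of \cite{BH20} & $O(\eps^{-2})$ & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-4})$\\
Any Lipschitz rule & -- & $\Omega(\eps^{-3})$ & $\Omega(\eps^{-4})$\\
Best possible & $O(\eps^{-2})$ & $\Theta(\eps^{-3})$ & $\Theta(D\eps^{-3})$\\ \hline
\end{tabular}
\end{center}
Thus a single missing edge costs a factor $1/\eps$, whatever the weights. The rule of \cite{BH20} loses a second such factor when $D\geq3$, and so does every rule that realizes the priorities as a stationary distribution in a Lipschitz way. On a path of $n\geq4$ agents, that rule needs $\Theta(n^3\eps^{-4})$ iterations. If the gradients are also $1$-Lipschitz, every entry of the table is multiplied by $\sqrt\eps$. For the limiting error, we show that the correct power of $1/\eta$ is $\min\{D-1,2\}$.

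Several lines of work are close to ours. Chen and Sayed \cite{CS15} show that any positive priority vector can be realized on any connected graph, with a steady-state performance that is independent of the topology to first order in the step size. Our results show that the topology does matter when a guarantee must hold uniformly over the priorities. The recent paper \cite{RS} compares placing given priorities in the weights with placing them in the losses, and shows that the former can be faster. Olesker-Taylor and Zanetti \cite{OZ} study vertex bottlenecks in Markov chains. They obtain relaxation time $O(D^2/\eps)$ by perturbing the stationary distribution, and exact mixing in $2D$ time-varying steps. Our upper bounds combine these two ideas with the usual analysis of \cite{NO}.

The lower bounds are our main contribution. Placing two halves of a hard function at distant agents is standard in black-box lower bounds \cite{AS}\cite{Sca}, but on a fixed graph such bounds cannot exceed order $\eps^{-2}$. Opposing local gradients have been used to bound particular averaging methods from below for a prescribed communication pattern \cite{Kol}\cite{WPS}. Here the weights may be chosen after seeing the objectives and may change at every step, so there is no spectral gap to work with. We instead trap the iterates in translates of a convex cone. We know of no earlier lower bound for the algorithm of \cite{BH20}, or of one above $\eps^{-2}$ that covers all weight sequences.

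Section \ref{sec:graph} collects facts about graphs and averaging, and Section \ref{sec:model} defines the problem and the update laws. Section \ref{sec:hard} constructs the hard instance. Section \ref{sec:main} proves the main theorems, Section \ref{sec:scope} shows why their hypotheses are needed, and Section \ref{sec:end} concludes.

\section{GRAPHS AND AVERAGING MATRICES}
\label{sec:graph}

The agents are the vertices of a connected undirected graph $G=([n],E)$ with distance $\dist$, diameter $D\geq1$, Laplacian $L$ and maximum degree $\Delta_{\max}$. A matrix $A=(a^i_j)$, with row index $i$, is \emph{admissible} if it is row stochastic and $a^i_j=0$ whenever $i\neq j$ and $(i,j)\notin E$. We write $\|A\|_\infty$ for the largest absolute row sum. From here on, $O$, $\Omega$ and $\Theta$ hide only absolute constants, which we do not optimize.

The \emph{spread} of vectors $x^1,\dots,x^n$ is $\max_{i,j}\|x^i-x^j\|$. Averaging with a stochastic matrix never increases it. A sequence of matrices has \emph{halving time} $\tau$ if every product of $\tau$ consecutive terms at least halves the spread. By projecting onto lines, it suffices to check this for scalars.

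The matrix $A$ is \emph{reversible} for a positive probability vector $w$ if the conductances $C_{ij}=w_ia^i_j$ are symmetric. We use two facts about the corresponding Markov chain \cite[Ch.~9]{LP}. First, the chain started at $i$ reaches $j$ before returning to $i$ with probability $1/(w_iR_{ij})$, where $R_{ij}$ is the effective resistance. Second, if disjoint edge sets with total conductances $C_1,\dots,C_t$ each separate $i$ from $j$, then $R_{ij}\geq\sum_d1/C_d$. This is the Nash-Williams inequality.

\begin{lemma}\label{lem:mix}
Let $A$ be admissible and reversible, with eigenvalues in $[0,1]$ and $C_{ij}\geq C>0$ on every edge. Then the constant sequence $A$ has halving time $\lceil D/C\rceil$.
\end{lemma}

\begin{proof}
Let $\mathcal E(u)=\langle u,(I-A)u\rangle_w=\sum_{\{i,j\}\in E}C_{ij}(u_i-u_j)^2$, and take $u\in[-\frac12,\frac12]^n$. Since $(1-\theta)\theta^{2t}\leq1/(2t)$ on $[0,1]$, the spectral theorem gives $\mathcal E(A^tu)\leq1/(8t)$. By Cauchy--Schwarz along a shortest path, the squared spread of $A^tu$ is at most $D/(8tC)$. This is below $1/4$ for $t\geq D/C$.
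\end{proof}

\section{OPTIMIZATION MODEL}
\label{sec:model}

This section states the accuracy requirement and then describes the update laws that we compare.

\subsection{Problem Formulation}

Agent $i$ holds an objective $f_i$ on a Euclidean space of any dimension. A \emph{target} is a positive probability vector $\lambda$, and $F_\lambda=\sum_i\lambda_if_i$. Every minimizer of $F_\lambda$ is Pareto optimal. Fix $\beta\in[1,\infty]$.

\begin{assumption}\label{as:f}
Each $f_i$ is convex and continuously differentiable, with $\|\nabla f_i\|\leq1$. If $\beta<\infty$, then $\nabla f_i$ is $\beta$-Lipschitz. All agents start at a point $x^0$ within distance $1$ of a minimizer $x^*$ of $F_\lambda$. \hfill$\triangle$
\end{assumption}

Up to scaling, $\beta=\infty$ gives the objectives of \cite{BH20}. As in that paper, agent $i$ reports $\hat x^i(k)=\frac1k\sum_{t=1}^kx^i(t)$.

\begin{problem}\label{pr}
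Given $G$, $\beta$, $\eps\in(0,1]$ and a family of update laws, find the least $k$ with the following property. For every target $\lambda$, some member of the family guarantees
\begin{equation}
F_\lambda(\hat x^i(k))-F_\lambda(x^*)\leq\eps\quad\text{for all } i
\end{equation}
on all instances that satisfy Assumption \ref{as:f}. \hfill$\diamond$
\end{problem}

We express the answers in terms of
\begin{equation}
\delta=\max\{\eps,\sqrt{\eps/\beta}\},\qquad K_0=\frac1{\eps\delta}.
\end{equation}
Thus $K_0=\eps^{-2}$ for $\beta=\infty$ and $K_0=\eps^{-3/2}$ for $\beta=1$.

\subsection{Update Laws}

All update laws have the form
\begin{equation}\label{eq:dgd}
x^i(k+1)=\sum_{j=1}^na^i_j(k)x^j(k)-\alpha_k\nabla f_i(x^i(k)).
\end{equation}

\begin{assumption}\label{as:a}
Every $A(k)$ is admissible, and the step sizes satisfy $1\geq\alpha_0\geq\alpha_1\geq\dots\geq0$. \hfill$\triangle$
\end{assumption}

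Let $K_{\rm all}$ be the answer to Problem \ref{pr} when all such weights and step sizes are allowed.

A \emph{rule} $M$ assigns to each positive probability vector $w$ an admissible matrix with $w^\top M(w)=w^\top$. It is \emph{$\Lambda$-Lipschitz}, with $\Lambda\geq1$, if $\|M(w)-M(w')\|_\infty\leq\Lambda\|w-w'\|_1$. Given a rule, agent $i$ uses row $i$ of $M(w^i(k))$ in \eqref{eq:dgd}. The priority vectors $w^i(k)$ are the rows of
\begin{equation}
W(k)=(I-cL)^kW(0),
\end{equation}
where the gain $c\in(0,1/\Delta_{\max})$ is fixed. Let $K_M$ be the answer to Problem \ref{pr} when the positive initial priorities and the step sizes may be tuned, subject to Assumption \ref{as:a}. The average $\bw$ of the initial priorities need not equal $\lambda$.

The algorithm of \cite{BH20} uses the rule $M_0$ with
\begin{equation}
M_0(w)^i_j=w_j\quad\text{for }(i,j)\in E,
\end{equation}
where the diagonal entry takes the rest of the row. This rule is $1$-Lipschitz, and $M_0(w)$ is reversible with conductances $w_iw_j$. The next lemma shows that no $1$-Lipschitz rule puts more weight on any edge.

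\begin{lemma}\label{lem:rule}
\textit{a)} A $\Lambda$-Lipschitz rule has $M(w)^i_j\leq\Lambda w_j$ for all $i\neq j$.

\textit{b)} For such a rule, let $\bA=M(\bw)$ and $\mu_k=\|A(k)-\bA\|_\infty$. Then $\mu_k$ decays geometrically, and $\sum_{k\geq k_0}\mu_k\leq1/10$ for some $k_0$ that depends only on $G$, $c$ and $\Lambda$.

\textit{c)} If $\min_jw_j\geq\eta$, then $M_0(w)$ has halving time
\begin{equation}
\tau(\eta)=\begin{cases}1,&D=1,\\ \lceil1/\eta\rceil,&D=2,\\ \lceil D/\eta^2\rceil,&D\geq3.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
\textit{a)} Extend $M$ by continuity to all probability vectors. Obtain $w'$ from $w$ by moving the mass $w_j$ to coordinate $i$. Since $w'_j=0<w'_i$, stationarity forces $M(w')^i_j=0$. The $i$th rows of $M(w)$ and $M(w')$ are probability vectors, so their $\ell_1$ distance is at least $2M(w)^i_j$. It is also at most $2\Lambda w_j$.

\textit{b)} We have $\mu_k\leq\Lambda\|(I-cL)^k-\frac1n\mathbf 1\mathbf 1^\top\|_\infty$, and $I-cL$ is symmetric, stochastic and primitive.

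\textit{c)} If $D=1$, all rows equal $w^\top$. If $D=2$, any two rows have entries of at least $\eta$ in a common column, so one step contracts the spread by the factor $1-\eta$. In general, $\mathcal E(u)\leq\sum_{i<j}w_iw_j(u_i-u_j)^2\leq\langle u,u\rangle_w$. Hence the eigenvalues lie in $[0,1]$, and Lemma \ref{lem:mix} applies with $C=\eta^2$.
\end{proof}

\section{A HARD INSTANCE AND ITS BARRIERS}
\label{sec:hard}

Throughout this section, $D\geq2$ and Assumption \ref{as:a} holds. Label the agents so that $\dist(1,2)=D$, and call the other agents \emph{relays}. In the instance below, agents 1 and 2 make progress only while they nearly agree, and their gradients pull them apart. They can restore agreement only through the relays, whose gradients undo the progress.

\subsection{The objectives}

Fix parameters with $0<16\gamma\leq\omega\leq1/10$. Let $h$ be the convex function with $h(0)=0$ and $h'(z)=\min\{\max\{z,0\},1\}$. For $x=(s,v)\in\mathbb R^2$, define
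\begin{equation}\label{eq:inst}
\begin{gathered}
\psi(s,v)=\gamma\big[v+8h(s/\omega-v)+8h(-s/\omega-v)\big],\\
f_1=\psi+s,\qquad f_2=\psi-s,\qquad f_j=-v\quad(j\geq3).
\end{gathered}
\end{equation}
All agents start at $x^0=(0,2)$. Differentiation gives
\begin{equation}\label{eq:grad}
\begin{gathered}
|\partial_s\psi|\leq\tfrac12,\qquad-15\gamma\leq\partial_v\psi\leq\gamma,\\
\partial_v\psi\leq-7\gamma\quad\text{if }|s|/\omega\geq v+1.
\end{gathered}
\end{equation}
The objectives are convex. Their gradients have norm at most $2$ and are $(16\gamma/\omega^2)$-Lipschitz. With $\rho=\gamma/(2+\gamma)$, the target is $\lambda_1=\lambda_2=(1-\rho)/2$ and $\lambda_j=\rho/(n-2)$ for $j\geq3$.

\begin{lemma}\label{lem:gap}
The point $x^*=(0,-1/32)$ minimizes $F_\lambda$. Every $x=(s,v)$ with $v\geq1/2$ satisfies
\[
F_\lambda(x)-F_\lambda(x^*)\geq\frac\gamma5,\qquad\max_{i\in\{1,2\}}\big(f_i(x)-f_i(x^*)\big)\geq\frac\gamma2.
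\]
\end{lemma}

\begin{proof}
We have $F_\lambda=(1-\rho)(\psi-\gamma v/2)$, and its gradient vanishes at $x^*$. Moreover, $F_\lambda(x^*)\leq F_\lambda(0)=0$ and $\psi\geq\gamma v$, which gives the first bound. For the second, $\max\{f_1,f_2\}\geq\psi$ and $f_1(x^*)=f_2(x^*)=-3\gamma/128$.
\end{proof}

It remains to keep the iterates in the half-plane $v\geq1/2$.

\subsection{A comparison principle}

Put $\kappa=4\gamma\leq1/40$, $\e=(0,1)$ and $U(s,v)=v-\kappa|s|$. Write $x\succeq z$ if $U(x-z)\geq0$. Since $\{U\geq0\}$ is a convex cone, this relation is transitive and is preserved by sums and nonnegative multiples. Note that $(s,v)\succeq(0,m)$ implies $v\geq m$.

Call $z$ an \emph{anchor} for agent 1 at time $k$ if $z=(-\ell,m)$ with $5\omega+3\alpha_k\leq\ell\leq4$ and $m\leq2$. Anchors for agent 2 are the mirror images $(\ell,m)$.

\begin{lemma}\label{lem:step}
Suppose that $x^j(k)\succeq z^j$ for all $j$, and let $\tilde z^i=\sum_ja^i_j(k)z^j$. Then

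\textit{a)} $x^i(k+1)\succeq\tilde z^i+\alpha_k\e$ for every relay $i$;

\textit{b)} $x^i(k+1)\succeq\tilde z^i-7\gamma\alpha_k\e$ for every agent $i$;

\textit{c)} $x^i(k+1)\succeq\tilde z^i+\gamma\alpha_k\e$ if $i\in\{1,2\}$, $a^i_i(k)\geq1/2$, and $z^i$ is an anchor for $i$ at time $k$.
\end{lemma}

\begin{proof}
Relays have $-\nabla f_i=\e$. For $i\in\{1,2\}$, \eqref{eq:grad} gives $U(-\nabla f_i)\geq-\gamma-\frac32\kappa=-7\gamma$. This proves \textit{a)} and \textit{b)}.

For \textit{c)}, take $i=1$ by symmetry. Write $x=x^1(k)=(s,v)$ and $z=z^1=(-\ell,m)$. Put $t=\alpha_k/a^1_1(k)\leq2\alpha_k$ and $x^+=x-t\nabla f_1(x)$. Then
\[
x^1(k+1)=a^1_1(k)x^++\sum_{j\neq1}a^1_j(k)x^j(k),
\]
so it suffices to show that $U(x^+-z)\geq\gamma t$. The move from $x$ to $x^+$ lowers $s$ by an amount in $[t/2,3t/2]$.

If $s\geq-5\omega$, the new first coordinate is at least $-\ell$. Hence $|s+\ell|$ falls by at least $t/2$, while $v$ falls by at most $\gamma t$. So $U(x-z)$ rises by at least $\kappa t/2-\gamma t=\gamma t$.

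If $|s|/\omega\geq v+1$, then $v$ rises by at least $7\gamma t$, and $U(x-z)$ rises by at least $7\gamma t-\frac32\kappa t=\gamma t$.

Otherwise $|s|>5\omega$ and $v>|s|/\omega-1$. Then
\[
U(x-z)\geq(1-\kappa\omega)|s|/\omega-1-m-\kappa\ell>1,
\]
and therefore $U(x^+-z)\geq1-7\gamma t\geq\gamma t$.
\end{proof}

Taking all $z^j$ equal in part \textit{b)} gives a speed limit:
\begin{equation}\label{eq:drift}
\begin{split}
&x^j(k)\succeq(0,m)\ \text{ for all }j\\
&\qquad\Longrightarrow\ x^j(k+1)\succeq(0,m-7\gamma\alpha_k)\ \text{ for all }j.
\end{split}
\end{equation}

\subsection{A barrier for arbitrary weights}

Let $\alpha'=400\gamma\omega/D$, and let $k_1\leq\infty$ be the first index with $\alpha_k<\alpha'$. The next lemma shows that, however long the larger steps are used, they cannot bring any agent below $v=1$.

\begin{lemma}\label{lem:bar1}
For any admissible weights, $x^j(k)\succeq(0,1)$ for all $j$ and all $k\leq k_1$. Consequently, every iterate with $k\leq1/(14\gamma\alpha')$ has $v\geq1/2$.
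\end{lemma}

\begin{proof}
Put $\ell_k=5\omega+3\alpha_k\leq7/2$ and $\sigma_j=2\,\dist(1,j)/D-1\in[-1,1]$. Define
\[
z^j(k)=\Big(\sigma_j\ell_k,\ 1+\kappa\ell_k+\frac{\alpha_k}2\mathbf 1_{\{j\geq3\}}\Big).
\]
Then $z^1(k)$ and $z^2(k)$ are anchors. Since the steps do not increase, $z^j(k)\succeq z^j(k+1)\succeq(0,1)$. Also $x^0\succeq z^j(0)$, because $2\kappa\ell_0+\alpha_0/2\leq1$.

Suppose that $k<k_1$ and $x^j(k)\succeq z^j(k)$ for all $j$. We show that $x^i(k+1)\succeq z^i(k)$ for all $i$. Across an edge, the first coordinate of $z^j(k)$ changes by at most $2\ell_k/D$, and
\[
\kappa\,\frac{2\ell_k}D=\frac{40\gamma\omega+24\gamma\alpha_k}D\leq\frac{\alpha_k}{10}+12\gamma\alpha_k\leq\frac{\alpha_k}4.
\]
For a relay $i$, this gives $U(\tilde z^i-z^i(k))\geq-\frac34\alpha_k$, and Lemma \ref{lem:step}a applies.

For $i\in\{1,2\}$, all neighbors of $i$ are relays, so
\[
U(\tilde z^i-z^i(k))\geq(1-a^i_i(k))\,\alpha_k/4.
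\]
If $a^i_i(k)\geq1/2$, use Lemma \ref{lem:step}c. Otherwise the right side is at least $\alpha_k/8\geq7\gamma\alpha_k$, and Lemma \ref{lem:step}b applies.

Induction proves the first claim. The second follows by applying \eqref{eq:drift} from time $k_1$ on.
\end{proof}

\subsection{A barrier for Lipschitz rules}

Now let $D\geq3$, and let the weights come from a $\Lambda$-Lipschitz rule $M$. Set $\chi=(D-2)^{-3}$ if $M=M_0$, and $\chi=\Lambda$ otherwise. Let $N=\lceil1/(\gamma\chi)\rceil$. Exchanging agents 1 and 2 and reflecting $s$ preserves the instance, so we may assume that $\bw_2\geq\bw_1$.

Let $X_t$ be the Markov chain with transition matrix $\bA=(\overline a^i_j)$, and let $T$ be the first time $t\geq0$ with $X_t\in\{1,2\}$. Define
\[
q_j=\mathbb E_j\min\{T,N\},\qquad u_j=\mathbb P_j(T<\infty,\ X_T=1),
\]
and put $p=(\bA u)_2$. Thus $p$ is the probability that the chain started at 2 reaches 1 before it returns. We have $q_1=q_2=u_2=0$ and $u_1=1$. For every relay $j$,
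\begin{equation}\label{eq:harm}
1\leq q_j\leq1+(\bA q)_j,\qquad u_j=(\bA u)_j.
\end{equation}
Call an agent $i\in\{1,2\}$ \emph{exposed} if $(\bA q)_i\geq7\gamma$. An exposed agent will receive enough of the relays' gradients to cancel its own progress. If neither agent is exposed, the two barely communicate.

\begin{lemma}\label{lem:esc}
If neither agent is exposed, then $p\leq800\gamma^2\chi$.
\end{lemma}

\begin{proof}
Start the chain from $\bw$. By stationarity, for $t\geq1$,
\begin{align*}
&\mathbb P(X_0\in\{1,2\},\ X_1,\dots,X_t\text{ are relays})\\
&\qquad=\mathbb P(T>t-1)-\mathbb P(T>t)=\mathbb P(T=t).
\end{align*}
Summing over $t\leq N$ gives
\[
\bw_1(\bA q)_1+\bw_2(\bA q)_2=\mathbb P(1\leq T\leq N).
\]
Let $S$ be the set of relays with $q_j<N/2$. By Markov's inequality, $\mathbb P_j(T\leq N)\geq1/2$ for $j\in S$. Hence
\begin{equation}\label{eq:S}
\bw(S)\leq14\gamma(\bw_1+\bw_2)\leq28\gamma\,\bw_2.
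\end{equation}

Now start the chain at 2. Let $p'$ be the probability that it meets a relay outside $S$ before its next visit to $\{1,2\}$. The strong Markov property gives $(\bA q)_2\geq p'N/2$, so $p'\leq14\gamma^2\chi$. Let $p''$ be the probability that it goes to 1 with all intermediate states in $S$. Then $p\leq p'+p''$, and by \eqref{eq:S} it suffices to prove
\begin{equation}\label{eq:cap}
p''\leq\chi\,\bw(S)^2/\bw_2.
\end{equation}

Let $S_d=\{j\in S:\dist(1,j)=d\}$. Since $D\geq3$, every path counted by $p''$ steps from $S_2$ to $S_1$. The expected number of visits to $i$ before the return to 2 is at most $\bw_i/\bw_2$, as one sees by decomposing the stationary chain at its last visit to 2. By Lemma \ref{lem:rule}a,
\[
p''\leq\sum_{i\in S_2}\sum_{j\in S_1}\frac{\bw_i\,\overline a^i_j}{\bw_2}\leq\frac{\Lambda\,\bw(S)^2}{\bw_2}.
\]

For $M=M_0$, delete the relays outside $S$ and turn the steps into them into self-loops. This does not decrease $p''$, and the chain stays reversible. We may assume that $S_1,\dots,S_{D-1}$ are nonempty, since otherwise $p''=0$. For $1\leq d\leq D-2$, the edges between $S_d$ and $S_{d+1}$ separate 1 from 2. The Nash-Williams inequality gives
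\[
R_{12}\geq\sum_{d=1}^{D-2}\frac1{\bw(S_d)\,\bw(S_{d+1})}\geq\frac{(D-2)^3}{\bw(S)^2}.
\]
The last step uses $\sum_d\sqrt{\bw(S_d)\bw(S_{d+1})}\leq\bw(S)$ and the convexity of $t^{-2}$. Since $p''\leq1/(\bw_2R_{12})$, we obtain \eqref{eq:cap}.
\end{proof}

We can now extend the barrier down to the step size $\alpha''=128\omega\cdot800\gamma^2\chi$.

\begin{lemma}\label{lem:bar2}
Suppose that $\alpha'N\leq1/10$ and $7\gamma\alpha'k_0\leq1/10$. Then, for any positive initial priorities, every iterate with $k\leq1/(70\gamma\alpha'')$ has $v\geq1/2$.
\end{lemma}

\begin{proof}
Let $k_2=\max\{k_0,k_1\}$. Lemma \ref{lem:bar1} and \eqref{eq:drift} give $x^j(k)\succeq(0,0.9)$ for $k\leq k_2$, so we may assume that $k_2<\infty$. Let $k_3\leq\infty$ be the first index $k\geq k_2$ with $\alpha_k<\alpha''$. We show that $x^j(k)\succeq(0,0.6)$ for $k_2\leq k\leq k_3$. The lemma then follows from \eqref{eq:drift}.

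For $k\geq k_2$ we have $\alpha_k<\alpha'\leq\omega$. Hence $\ell=8\omega$ is a valid anchor offset, and $\kappa\ell\leq1/50$. Put $m_{k_2}=3/4$ and $m_{k+1}=m_k-\mu_k/8$, so that $m_k\geq3/4-1/80$. The norm $\nu(s,v)=|v|+\kappa|s|$ satisfies $\nu(x)\e\succeq x\succeq-\nu(x)\e$. In each of two cases, we will choose points with
\begin{equation}\label{eq:z}
\begin{gathered}
\nu\big(z^j(k)-m_k\e\big)\leq1/8,\\
z^j(k)-(\mu_k/8)\,\e\succeq z^j(k+1).
\end{gathered}
\end{equation}
The first line gives $x^j(k_2)\succeq z^j(k_2)$ and $z^j(k)\succeq(0,0.6)$. It remains to prove by induction that $x^j(k)\succeq z^j(k)$ up to time $k_3$.

Let $\overline z^i=\sum_j\overline a^i_jz^j(k)$. The rows of $A(k)-\bA$ sum to zero, so \eqref{eq:z} gives $\tilde z^i\succeq\overline z^i-(\mu_k/8)\e$. It therefore suffices to find, for each $i$, an applicable part of Lemma \ref{lem:step} whose right side dominates $z^i(k)$ when $\tilde z^i$ is replaced by $\overline z^i$. If $i\in\{1,2\}$ is not exposed, then $1-\overline a^i_i\leq(\bA q)_i<7\gamma$. Hence $a^i_i(k)\geq1-7\gamma-\mu_k\geq1/2$, as part \textit{c)} requires.

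\textit{Case 1: some agent is exposed.} Take $\sigma=1$ if agent 1 is exposed and $\sigma=-1$ otherwise. Set
\[
z^j(k)=(\sigma\ell,\ m_k+\alpha_kq_j).
\]
Then \eqref{eq:z} holds, because $\alpha'N+\kappa\ell\leq1/8$ and the steps do not increase. We have $\overline z^i-z^i(k)=\alpha_k((\bA q)_i-q_i)\e$. For a relay, use part \textit{a)} and \eqref{eq:harm}. For an exposed agent, use part \textit{b)}. If $i\in\{1,2\}$ is not exposed, then $z^i(k)$ is an anchor for $i$ by the choice of $\sigma$, and part \textit{c)} applies.

\textit{Case 2: neither agent is exposed.} Let $y=(2\ell,2\kappa\ell)$, so that $128\gamma\omega\,\e\succeq y\succeq0$. Set
\begin{equation}\label{eq:case2}
z^j(k)=(\ell,m_k)-u_jy.
\end{equation}
Then \eqref{eq:z} holds because $3\kappa\ell\leq1/8$, and both $z^1(k)$ and $z^2(k)$ are anchors. For a relay, \eqref{eq:harm} gives $\overline z^i=z^i(k)$, and we use part \textit{a)}. For the other two agents,
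\begin{align*}
\overline z^1-z^1(k)&=(1-(\bA u)_1)\,y\succeq0,\\
\overline z^2-z^2(k)&=-py\succeq-128\gamma\omega p\,\e.
\end{align*}
Part \textit{c)} covers both as long as $\alpha_k\geq128\omega p$. By Lemma \ref{lem:esc}, this holds for $k<k_3$.
\end{proof}

\section{ITERATION COMPLEXITY AND LIMITING ERROR}
\label{sec:main}

We first prove a performance estimate in the style of \cite{NO} that allows the weights to miss the target slightly. We then combine it with the two barriers.

\begin{lemma}\label{lem:up}
Let Assumption \ref{as:f} hold, and let the admissible sequence $A(k)$ have halving time $\tau$. Suppose that probability vectors $\pi(k)$ satisfy $\pi(k+1)^\top A(k)=\pi(k)^\top$, and that $b_k=\|\pi(k+1)-\lambda\|_1$ satisfies $\sum_{k<t}b_k\leq t\eps$ for all $t$. Take the constant step $\alpha=\delta/(6\tau)$ and $K=\lceil6\tau K_0\rceil$. Then $F_\lambda(\hat x^i(K))-F_\lambda(x^*)\leq83\eps$ for all $i$.
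\end{lemma}

\begin{proof}
The gradients have spread at most $2$. Unrolling \eqref{eq:dgd} shows that the iterates have spread at most
\begin{equation}\label{eq:spread}
2\alpha\sum_{t\geq0}2^{-\lfloor t/\tau\rfloor}=4\alpha\tau,
\end{equation}
which is below $\delta$. Put $y_k=\sum_j\pi_j(k)x^j(k)$, $r_k=\|y_k-x^*\|$ and $\phi_k=F_\lambda(y_k)-F_\lambda(x^*)$. Then $y_{k+1}=y_k-\alpha g_k$, where $g_k=\sum_j\pi_j(k+1)\nabla f_j(x^j(k))$.

The linearization of $f_j$ at $x^j(k)$ lies below $f_j$, and its error at $y_k$ is at most $\min\{2\delta,\beta\delta^2/2\}\leq2\eps$. Since $|f_j(y_k)-f_j(x^*)|\leq r_k$, we get
\[
\langle g_k,y_k-x^*\rangle\geq\phi_k-b_kr_k-2\eps.
\]
We also claim that
\begin{equation}\label{eq:two}
\begin{gathered}
\alpha\|g_k\|^2\leq\phi_k+b_k+\eps,\\
F_\lambda(x^i(k))-F_\lambda(x^*)\leq2\phi_k+\eps.
\end{gathered}
\end{equation}
If $\delta=\eps$, both lines follow from the gradient bound. Otherwise $\beta\delta^2=\eps$ and $\alpha\leq\alpha\beta\leq1/6$, and smoothness gives $\|\nabla F_\lambda(y_k)\|^2\leq2\beta\phi_k$. The first line then follows by squaring $\|g_k\|\leq\sqrt{2\beta\phi_k}+b_k+\beta\delta$ and using $b_k\leq2$. The left side of the second line is at most $\phi_k+\delta\sqrt{2\beta\phi_k}+\beta\delta^2/2\leq2\phi_k+\eps$.

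Expanding $r_{k+1}^2$ now yields
\[
r_{k+1}^2\leq r_k^2-\alpha\phi_k+\alpha b_k(2r_k+1)+5\alpha\eps.
\]
Let $r=\max_{k\leq K}r_k$. Since $\alpha\eps(K+1)\leq2$, summation gives $r_t^2+\alpha\sum_{k<t}\phi_k\leq13+4r$ for $t\leq K+1$. Hence $r<7$ and $\sum_{k\leq K}\phi_k\leq41/\alpha\leq41\eps K$. Convexity and \eqref{eq:two} finish the proof.
\end{proof}

Our lower bounds hold in a stronger sense than Problem \ref{pr} requires. Say that a target and an instance satisfying Assumption \ref{as:f} \emph{block} $k$ iterations of a family if the following holds. Collect all iterates up to time $k$, from all agents and all members of the family. Then every $x$ in their convex hull has $F_\lambda(x)>F_\lambda(x^*)+\eps$, and also $f_i(x)>f_i(x^*)+\eps$ for some $i$. In particular, no number of runs from $x^0$ with different priorities comes within $\eps$ of the Pareto point $x^*$ in all objectives.

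\begin{Theorem}\label{th:all}
Under Assumptions \ref{as:f} and \ref{as:a}, if $D\geq2$ and $\eps\leq10^{-8}$, then
\[
K_{\rm all}=\Theta(DK_0/\eps).
\]
Moreover, an instance in $\mathbb R^2$ blocks $\Omega(DK_0/\eps)$ iterations.
\end{Theorem}

\begin{proof}
Take $\gamma=50\eps$ and $\omega=800\delta$ in \eqref{eq:inst}. Then $16\gamma\leq\omega\leq1/10$ and $16\gamma/\omega^2\leq\beta$. The objectives $f_i(3x)/9$ with starting point $x^0/3$ satisfy Assumption \ref{as:f}. With the same weights and steps, their iterates are those of Section \ref{sec:hard} divided by $3$. The gaps in Lemma \ref{lem:gap} become at least $\gamma/45>\eps$. By Lemma \ref{lem:bar1}, this instance blocks $D/(5600\gamma^2\omega)=\Omega(DK_0/\eps)$ iterations.

For the upper bound, fix a breadth-first spanning tree and define a block of $2D$ admissible matrices. In step $t\leq D$, each agent $i$ at depth $D-t$ averages its own value with those of its children, and the other agents keep their values. The weights are proportional to $\lambda_i$ and to the $\lambda$-masses of the children's subtrees. In each of the last $D$ steps, every agent other than the root copies its parent. The product of the block is $\mathbf 1\lambda^\top$.

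Use periods of length $B=\lceil4D/\eps\rceil$, each made of $B-2D$ identity matrices followed by this block. This sequence has halving time $2B$. Set $\pi(k)=\lambda$ at multiples of $B$, and define the other $\pi(k)$ backward in time. Then $b_k=0$ except in the last $2D$ steps of a period, where $b_k\leq2$. So Lemma \ref{lem:up} applies. Finally, replace $\eps$ by $\eps/83$, which changes $K_0$ by a bounded factor.
\end{proof}

\begin{Theorem}\label{th:rule}
Let Assumptions \ref{as:f} and \ref{as:a} hold. For all $\eps$ below a threshold that depends only on $G$, $c$ and $\Lambda$, the following hold.

\textit{a)} If $D=1$, then $K_{M_0}=O(K_0)$.

\textit{b)} If $D=2$, then $K_{M_0}$ is $\Omega(K_0/\eps)$ and $O(nK_0/\eps)$.

\textit{c)} If $D\geq3$, then $K_{M_0}$ is $\Omega(D^3K_0/\eps^2)$ and $O(n^2DK_0/\eps^2)$.

\textit{d)} If $D\geq3$, then $K_M=\Omega(K_0/(\Lambda\eps^2))$ for every $\Lambda$-Lipschitz rule $M$.

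In each lower bound, an instance in $\mathbb R^2$ blocks the stated number of iterations.
\end{Theorem}

\begin{proof}
For the upper bounds, give every agent the initial priorities $w=(1-\frac\eps2)\lambda+\frac\eps{2n}\mathbf 1$. Then $A(k)=M_0(w)$ for all $k$, and $\|w-\lambda\|_1\leq\eps$. Apply Lemma \ref{lem:up} with $\pi(k)=w$ and the halving time $\tau(\eps/(2n))$ of Lemma \ref{lem:rule}c. Then replace $\eps$ by $\eps/83$.

The lower bound in \textit{b)} follows from Theorem \ref{th:all}. For \textit{c)} and \textit{d)}, use the same instance. Since $\omega\leq800\sqrt\eps$, both $\alpha'N\leq400\omega/(D\chi)+\alpha'$ and $\gamma\alpha'k_0$ tend to zero with $\eps$, uniformly in $\beta$ and in the tuning. So Lemma \ref{lem:bar2} applies, and the instance blocks $1/(70\gamma\alpha'')=\Omega(K_0/(\chi\eps^2))$ iterations.
\end{proof}

On a path, the two bounds in \textit{c)} agree and give $\Theta(n^3K_0/\eps^2)$. On every graph that is not complete, the rule of \cite{BH20} has the best order in $\eps$ that a Lipschitz rule can have.

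We turn to the quantity bounded in \cite[Theorem 4]{BH20}. As in that result, the initial states are now unrestricted and the step size is any constant $\alpha>0$. For the rule $M_0$, let $\Gamma(\eta)$ be the supremum of
\[
\frac1\alpha\limsup_{k\to\infty}\,\max_i\big(F_{\bw}(\hat x^i(k))-\min F_{\bw}\big).
\]
The supremum is over $\alpha$, the initial states, all initial priorities with entries at least $\eta$, and all convex $C^1$ objectives with $\|\nabla f_i\|\leq1$ for which $F_{\bw}$ has a minimizer.

\begin{Theorem}\label{th:floor}
We have $\Gamma(\eta)\leq13\,\tau(\eta)$. If $\eta\leq1/(128n)$, then $\Gamma(\eta)=\Omega(1/(n\eta))$ for $D=2$, and $\Gamma(\eta)=\Omega(D^3/(n\eta)^2)$ for $D\geq3$. For such $\eta$, a path with $n\geq4$ has $\Gamma(\eta)=\Theta(n/\eta^2)$.
\end{Theorem}

\begin{proof}
Let $\tau=\tau(\eta)$. The iterates grow at most linearly in $k$, so replacing $A(k)$ by $\bA$ in \eqref{eq:dgd} leaves a geometrically decaying error. As in \eqref{eq:spread}, the spread $\xi_k$ of the iterates satisfies $\limsup\xi_k\leq4\alpha\tau$. In the notation of Lemma \ref{lem:up}, with $\pi(k)=\lambda=\bw$, the gradient bound gives
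\[
r_{k+1}^2\leq r_k^2-2\alpha\phi_k+4\alpha\xi_k+\alpha^2+o(1).
\]
So the running averages of $\phi_k$ have limit superior at most $8\alpha\tau+\alpha/2$. Passing from $y_k$ to $x^i(k)$ adds at most $4\alpha\tau$, which proves the upper bound.

For the lower bound, use \eqref{eq:inst} with $\omega=1/10$ and $\gamma=1/160$, but give the relays the zero objective. Let all agents start with the priorities $w_j=\eta$ for $j\geq3$ and $w_1=w_2\geq1/4$. Then $A(k)=\bA$, and agents 1 and 2 have self-weights of at least $1/2$. Define $u$ and $p$ as in Section \ref{sec:hard}. We have $0<p\leq n\eta\leq1/128$, so the step $\alpha_*=128\omega p$ is at most $\omega$.

Use this step and the points \eqref{eq:case2} with $m_k=3/4$. The induction of Case 2 holds from time $0$ and for all time, because for a relay it needs only $x^i(k+1)\succeq\tilde z^i$. Hence all iterates have $v\geq1/2$. The function $F_w=2w_1\psi$ is minimized at $(0,-1/16)$, and its gap on this half-plane is at least $\gamma/4$.

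Halving the objectives and doubling the step preserves the iterates and makes $\|\nabla f_i\|\leq1$. Thus $\Gamma(\eta)\geq\gamma/(16\alpha_*)=\Omega(1/p)$. This settles $D=2$. For $D\geq3$, the proof of \eqref{eq:cap}, with $S$ the set of all relays, gives $p\leq4(n\eta)^2/(D-2)^3$.
\end{proof}

The warning in \cite{BH20} about small priorities is therefore justified exactly when the graph is not complete. The exponent $2n-1$ can be lowered to $\min\{D-1,2\}$, and for $D\geq2$ no further.

\section{SCOPE OF THE LOWER BOUNDS}
\label{sec:scope}

The hard instance depends on $\eps$, and its target gives the relays a total priority of order $\eps$. For a fixed graph and a fixed target, Lemma \ref{lem:up} with $A(k)=M_0(\lambda)$ gives a constant times $K_0$ iterations. The extra powers of $1/\eps$ are thus the cost of a guarantee for all targets. Three examples show that the restrictions on the update law are also needed.

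\textit{Rules that are not Lipschitz.} The lazy Metropolis--Hastings rule has $a^i_j=\min\{1,w_j/w_i\}/(2n)$ on edges. For the vector $w$ in the proof of Theorem \ref{th:rule}, its conductances are at least $\eps/(4n^2)$. Lemmas \ref{lem:mix} and \ref{lem:up} then give $O(n^2DK_0/\eps)$ iterations, which matches Theorem \ref{th:all} in $\eps$.

\textit{Agent-dependent steps.} The update law of \cite{BH20} permits individual step sizes, although its performance bound uses a single one. Uniform priorities with steps $\alpha\lambda_i$ amount to running \eqref{eq:dgd} on the objectives $\lambda_if_i$. By Lemma \ref{lem:up} at accuracy $\eps/(83n)$, the number of iterations is at most $K_0$ times a constant that depends only on $G$.

\textit{Steps that may increase.} Alternate one gradient step with the block from Theorem \ref{th:all}, and set the step size to zero during the block. This simulates centralized gradient descent on $F_\lambda$ with $2D+1$ iterations per step.

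\section{CONCLUSIONS}
\label{sec:end}

We studied distributed gradient descent with a common, bounded, nonincreasing step size, where priorities enter only through the averaging weights. On any connected graph that is not complete, reaching a worst-case Pareto point costs an extra factor $1/\eps$, even with the best time-varying weights. Lipschitz rules lose a factor of at least $1/\eps^2$ once the diameter is three or more, and the rule of Blondin and Hale attains this order. Moving the priorities into the step sizes removes both losses. It remains open to close the gap between $D^3$ and $n^2D$ on general graphs, and to treat projected updates, gradient tracking and strongly convex objectives.

\end{document}
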